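# Softmax Attention as a Covariance Readout: A Short Proof of the Limit and Its Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

On a long stationary context with elliptical marginals, softmax attention approaches the covariance readout $V\mu+\gamma V\Sigma K^\top Qu$. Anonymous (2026) proves this almost surely, obtains a dimension-free $O(1/T)$ mean-square rate under sub-Gaussianity and strong mixing, and extends the convergence to deep Transformers. We give shorter proofs of all three statements at full strength. The main obstacle to the rate is the random softmax denominator. We remove it with a two-line deterministic inequality that bounds a ratio of averages by two centered averages, so that a variance bound finishes the proof. For deep networks, one use of Cauchy's formula replaces separate uniform-convergence and stability arguments. Neither quantitative proof needs elliptical symmetry.

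## 1 Introduction

An attention head averages its context with query-dependent weights. As the context grows, this average can settle to a quantity determined by the query and the token distribution alone. Anonymous (2026), hereafter the *source paper*, uses this effect to account for in-context learning and repetition. Its central result is that, for stationary ergodic tokens with an elliptical marginal of center $\mu$ and scatter $\Sigma$,

$$f_T(u)\xrightarrow[T\to\infty]{\text{a.s.}}V\mu+\gamma V\Sigma K^\top Qu .$$

Under tail and mixing conditions, the mean-square error is of order $\operatorname{tr}(\Sigma)/T$.

Identifying the limit takes little work. Most of the effort goes into the error bound, because attention is a ratio whose denominator can be arbitrarily small, and into the passage through depth, where the query depends on the context. Can both be reduced to the variance of an ordinary sample mean?

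This note shows that they can. Its contributions are:

- **The limit** (Theorem 3.1; equation (3) of the source paper). We test the limit against vectors orthogonal to $\Sigma z$. The symmetry is the same one the source paper uses, and the gain here is modest: the reflection-matrix computation disappears.
- **The rate** (Theorem 3.4; Proposition 3.4 and equation (5) there). This is the main simplification. One deterministic inequality replaces the fourth-moment lemma for mixing sums, the lower-tail bound for the denominator, the fourth-moment bound for the ratio, and the split into good and bad events. The resulting bound holds for every query and without ellipticity.
- **The extension through depth** (Theorem 4.1; Corollary 5.1 there). We compare contexts through their moment-generating functions. This removes the vector covariance inequality, the tensor-moment series, and the differentiation of softmax along a path.

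The only probabilistic theorems we import are Birkhoff's ergodic theorem and the scalar covariance inequality for strong mixing. The source paper also uses both. We do not revisit its gradient-descent construction or its experiments.

## 2 Related Work

**Long-context limits of attention.** Xu & Fang (2026) derive the readout for centered elliptical tokens with invertible scatter by an equivariance argument. The source paper allows a general center and singular scatter, and assumes exponential moments only at the given query. We take the use of Birkhoff's theorem and the $\sinh$ identity for positivity from these works. The underlying symmetry is the one behind the classical linearity of regression for elliptical laws (Cambanis et al., 1981). The Gaussian formula appears in Castin et al. (2025). For independent tokens, Boursier & Boyer (2025) bound the finite-context error by truncation, and Bohbot et al. (2025) obtain bounds uniform in the query by chaining.

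**Moments of ratios.** A softmax-weighted mean is a self-normalized importance sampling estimator. Agapiou et al. (2017) and Deligiannidis et al. (2024) bound the error of such estimators for independent samples and unbounded integrands. The closest precedent for our approach is Doukhan & Lang (2009, Lemma 2), who also start from a deterministic inequality and allow dependence. Their inequality contains a sample maximum, and their mean-square bound requires a rate for the denominator in $L^q$ with $q>2$. Ours requires only $L^2$ rates, at the price of a negative moment of the weights, which sub-Gaussian scores provide. Controlling an inverse average through negative moments is itself familiar: see the source paper and Branchini & Elvira (2024). The step we have not seen elsewhere is to dominate the numerator and the inverse denominator by the *same* average, which eliminates products of random errors.

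**Propagation through depth.** Chen et al. (2026) obtain parametric rates for continuous-depth models with independent tokens. The source paper treats causal layers and mixing tokens by induction over layers with Cesàro averages. We keep that induction and replace the two lemmas that feed it with a classical Cauchy estimate.

## 3 The Covariance Readout

Section 3.1 identifies the long-context limit, and Section 3.2 bounds the finite-context error.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$. For a strictly stationary sequence $(x_j)_{j\ge1}$ in $\mathbb R^d$, the variable $x$ has its marginal law. For a function $g$ of one token, we write $P_Tg=T^{-1}\sum_{j\le T}g(x_j)$, and take expectations and $L^p$ norms of $g$ at $x$.

### 3.1 The Long-Context Limit

**Attention as a ratio of averages.** Fix $K,Q\in\mathbb R^{d_k\times d}$ and $V\in\mathbb R^{d_v\times d}$, and put $s=\sqrt{d_k}$. The attention output at a deterministic query $u$ is $f_T(u)=V\bar X_T(K^\top Qu)$. Here $\bar X_T$ and its population version are

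$$\bar X_T(z)=\frac{\sum_{j\le T}x_je^{z^\top x_j/s}}{\sum_{j\le T}e^{z^\top x_j/s}},\qquad m(z)=\frac{\mathbb E[xe^{z^\top x/s}]}{\mathbb E[e^{z^\top x/s}]}.$$

We call $x$ *elliptical* if $x\overset d=\mu+B\xi$, where $\mu\in\mathbb R^d$ and $B\in\mathbb R^{d\times r}$ are deterministic, the law of $\xi$ is invariant under all orthogonal maps of $\mathbb R^r$, and $\mathbb P(\xi\ne0)>0$. Its scatter matrix is $\Sigma=BB^\top$.

**Theorem 3.1 (Covariance readout).** *Let $(x_j)$ be stationary and ergodic, and let $z$ satisfy $\mathbb E[(1+\|x\|)e^{z^\top x/s}]<\infty$. Then $\bar X_T(z)\to m(z)$ almost surely. If $x$ is elliptical, then*

$$m(z)=\mu+\gamma\Sigma z,$$

*where the scalar $\gamma$ depends on $(\Sigma,z)$ only through $q=z^\top\Sigma z$ and is positive when $q>0$. In particular, for $z=K^\top Qu$,*

$$f_T(u)\xrightarrow[T\to\infty]{\text{a.s.}}V\mu+\gamma V\Sigma K^\top Qu.\tag{1}$$

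See §A for the proof.

### 3.2 The Finite-Context Rate

Let $\alpha(n)$ be the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over $t\ge1$, events $E$ determined by $(x_j)_{j\le t}$, and events $F$ determined by $(x_j)_{j\ge t+n}$. The *mixing factor* of the sequence is $\tau=1+2\sum_{n\ge1}\sqrt{\alpha(n)}$.

**Assumption 3.2 (Sub-Gaussian mixing tokens).** *The sequence $(x_j)$ is strictly stationary with $\tau<\infty$. For some $\mu\in\mathbb R^d$, $\Sigma\succeq0$ and $\sigma>0$,*

$$\mathbb Ee^{v^\top(x-\mu)}\le e^{\sigma^2v^\top\Sigma v/2}\qquad\text{for all }v\in\mathbb R^d.$$

Assumption 3.3 of the source paper requires $x$ to be elliptical with $\mathbb Ee^{w^\top\xi}\le e^{\sigma^2\|w\|^2/2}$ for all $w$, under the same mixing condition. Taking $w=B^\top v$ shows that it implies ours.

The following inequality is our entire treatment of the denominator. Bars denote averages over $j=1,\dots,T$.

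**Lemma 3.3 (Removing the denominator).** *Let $U_j\in\mathbb R$ and $W_j>0$, and set $H_j=U_j^2+W_j^{-2}$. For every $c\ge0$,*

$$\frac{|\bar U|}{\bar W}\le c\,|\bar U|+|\bar H-c^2|.\tag{2}$$

When $U$ has mean zero and $c^2=\mathbb EH$, both averages on the right are centered. Their variances give the rate.

**Theorem 3.4 (Mean-square rate).** *Under Assumption 3.2, fix any $z\in\mathbb R^d$ and set $\kappa=\sigma^2z^\top\Sigma z/d_k$. There is an absolute constant $C$ such that*

$$\mathbb E\|\bar X_T(z)-m(z)\|^2\le C\sigma^2e^{32\kappa}\,\frac{\tau\operatorname{tr}(\Sigma)}{T},\qquad T\ge1.\tag{3}$$

Both statements are proved in §B.

**Rate of the readout.** Suppose also that $x$ is elliptical with center $\mu$ and scatter $\Sigma$, and that $z=K^\top Qu$ satisfies $z^\top\Sigma z\le d_k$. Then $\kappa\le\sigma^2$, and Theorems 3.1 and 3.4 give

$$\mathbb E\|f_T(u)-V\mu-\gamma V\Sigma K^\top Qu\|^2\le C\sigma^2e^{32\sigma^2}\,\frac{\tau\|V\|_{\mathrm{op}}^2\operatorname{tr}(\Sigma)}{T}.$$

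The leading constant depends only on $\sigma$, exactly as in equations (4) and (5) of the source paper.

## 4 Application: Alignment Through Depth

For a compactly supported probability law $\nu$ on $\mathbb R^d$, define

$$M_\nu(\theta)=\int e^{\theta^\top a}\,\nu(da),\qquad G(\nu,\theta)=\frac{\nabla M_\nu(\theta)}{M_\nu(\theta)}.$$

Then $G(\nu,z/s)$ equals $\bar X_T(z)$ when $\nu$ is the empirical law of the context, and $m(z)$ when $\nu$ is the marginal law.

**The Transformer.** Layer $\ell\in\{0,\dots,L-1\}$ has a value matrix $V^\ell$, a score matrix $A^\ell=(K^\ell)^\top Q^\ell/s$, and a layer normalization $\mathrm{LN}^\ell$ with positive variance stabilizer. A map $\Phi^\ell$ collects its residual connections and feed-forward block. The layer computes

$$a_i^\ell=\mathrm{LN}^\ell(x_i^\ell),\qquad x_i^{\ell+1}=\Phi^\ell\big(x_i^\ell,\;V^\ell G(\nu_i^\ell,A^\ell a_i^\ell)\big),$$

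where $\nu_i^\ell$ is the empirical law of $a_1^\ell,\dots,a_i^\ell$.

**The context-free network.** Starting from $\hat x_i^0=x_i^0$, set

$$\hat a_i^\ell=\mathrm{LN}^\ell(\hat x_i^\ell),\qquad \hat x_i^{\ell+1}=\Phi^\ell\big(\hat x_i^\ell,\;V^\ell G(\pi^\ell,A^\ell\hat a_i^\ell)\big),$$

where $\pi^\ell$ is the common law of the $\hat a_i^\ell$. When $\pi^\ell$ is elliptical, Theorem 3.1 identifies the attention term with the covariance readout. This is then the context-free architecture of the source paper, so the next theorem contains its Corollary 5.1.

**Theorem 4.1 (Deep readout).** *Suppose that each $\Phi^\ell$ is globally Lipschitz, and that each sequence $(\hat a_i^\ell)_{i\ge1}$ is strictly stationary and ergodic with mixing factor $\tau_\ell<\infty$. Then*

$$x_T^L-\hat x_T^L\xrightarrow[T\to\infty]{\text{a.s.}}0,\qquad \mathbb E\|x_T^L-\hat x_T^L\|^2\le\frac{C_L}{T}\sum_{\ell=0}^{L-1}\tau_\ell\quad(T\ge1),$$

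*where $C_L$ depends only on the depth, dimensions, network parameters and Lipschitz constants.*

See §C for the proof. The dependencies of $C_L$ are those stated in the source corollary. We do not try to match the explicit value of the constant computed in that paper's appendix.

## 5 Conclusion

Elliptical symmetry is needed only to identify the limit of attention as a covariance readout. The speed of convergence comes from the variance of a sample mean. Inequality (2) makes this reduction for a fixed query and unbounded tokens, and Cauchy's formula makes it for context-dependent queries and normalized tokens.

# Appendix

We use two standard facts about a strictly stationary sequence and a real function $g$.

First, if the sequence is ergodic and $g\in L^1$, then $P_Tg\to\mathbb Eg$ almost surely (Birkhoff's theorem).

Second, if $g\in L^4$, then $|\operatorname{Cov}(g(x_j),g(x_{j+n}))|\le C\sqrt{\alpha(n)}\,\|g\|_{L^4}^2$ for $n\ge1$, with $C$ absolute (Davydov, 1968; Rio, 2017, Eq. (1.12b)). Expanding the variance of $P_Tg$ and summing over lags gives

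$$\|P_Tg-\mathbb Eg\|_{L^2}\le C\sqrt{\tau/T}\;\|g\|_{L^4}.\tag{4}$$

## A Proofs of Section 3.1

*Proof of Theorem 3.1.* Birkhoff's theorem, applied to the numerator and the denominator, gives $\bar X_T(z)\to m(z)$ almost surely.

In the elliptical case, put $S=z^\top B\xi/s$, so that

$$m(z)-\mu=\frac{\mathbb E[B\xi\,e^S]}{\mathbb Ee^S}.$$

If $v\perp\Sigma z$, then $B^\top v\perp B^\top z$, so some orthogonal map negates $B^\top v$ and fixes $B^\top z$. The integrable variable $v^\top B\xi\,e^S$ is therefore symmetric and has mean zero. Since this holds for all $v\perp\Sigma z$, we get $m(z)-\mu=\gamma\Sigma z$ for some scalar $\gamma$.

If $q=0$, then $\Sigma z=0$ and we take $\gamma=0$. Otherwise, take the inner product with $z$ and use the symmetry of $S$:

$$\gamma=\frac{s\,\mathbb E[Se^S]}{q\,\mathbb Ee^S}=\frac{s\,\mathbb E[S\sinh S]}{q\,\mathbb Ee^S},\qquad S\overset d=\frac{\sqrt q}{s}\,\xi_1 .$$

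This depends on $(\Sigma,z)$ only through $q$. The coordinates of $\xi$ share one law and $\mathbb P(\xi\neq0)>0$, so $\mathbb P(\xi_1\ne0)>0$ and $\gamma>0$. Applying $V$ gives (1). ∎

## B Proofs of Section 3.2

### B.1 Proof of Lemma 3.3

Let $h=\sqrt{\bar H}$. Jensen's inequality for $t^2$ and $t^{-2}$ gives $|\bar U|\le h$ and $1/\bar W\le h$. Hence

$$\frac{|\bar U|}{\bar W}\le h|\bar U|=c|\bar U|+(h-c)|\bar U|\le c|\bar U|+|h-c|\,(h+c)=c|\bar U|+|\bar H-c^2|.\qquad∎$$

### B.2 Proof of Theorem 3.4

Here $C$ denotes absolute constants. Fix a coordinate $k$. If $\Sigma_{kk}=0$, then $\mathbb E\cosh((x-\mu)_k)\le1$, so this coordinate is almost surely constant and contributes no error. Otherwise, define the following functions of one token:

$$Y=\frac{(x-\mu)_k}{\sigma\sqrt{\Sigma_{kk}}},\qquad W=e^{z^\top(x-\mu)/s},\qquad U=(Y-b)W,\qquad H=U^2+W^{-2},$$

where $b=\mathbb E[YW]/\mathbb EW$. Then $\mathbb EU=0$ and

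$$\big(\bar X_T(z)-m(z)\big)_k=\sigma\sqrt{\Sigma_{kk}}\;\frac{P_TU}{P_TW}.\tag{5}$$

Apply (2) with $c=\sqrt{\mathbb EH}$, and then (4) to $U$ and $H$. Both $c$ and $\|U\|_{L^4}$ are at most $\|H\|_{L^4}^{1/2}$, so

$$\left\|\frac{P_TU}{P_TW}\right\|_{L^2}\le c\,\|P_TU\|_{L^2}+\|P_TH-\mathbb EH\|_{L^2}\le C\sqrt{\tau/T}\;\|H\|_{L^4}.\tag{6}$$

It remains to bound $\|H\|_{L^4}$, which involves a single token. Assumption 3.2 gives

$$\mathbb EY^{16}\le16!\;\mathbb E\cosh Y\le16!\sqrt e,\qquad \|W^{\pm1}\|_{L^p}\le e^{p\kappa/2}\quad(p\ge1).$$

Since $1/\mathbb EW\le\mathbb E[W^{-1}]$, we have $|b|\le\|Y\|_{L^2}\|W\|_{L^2}\,\mathbb E[W^{-1}]\le Ce^{3\kappa/2}$. Hölder's inequality now yields

$$\|H\|_{L^4}\le\big(\|Y\|_{L^{16}}\|W\|_{L^{16}}+|b|\,\|W\|_{L^8}\big)^2+\|W^{-1}\|_{L^8}^2\le Ce^{16\kappa}.$$

By (5) and (6), coordinate $k$ has mean-square error at most $C\sigma^2e^{32\kappa}\tau\Sigma_{kk}/T$. Summing over $k$ proves (3). ∎

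## C Proofs of Section 4

### C.1 A Cauchy estimate

Fix $R>0$. Let $\mathcal B$ be the closed ball of radius $R$ about the origin of $\mathbb R^d$, and let $\lambda$ be the uniform probability measure on the torus $\Gamma=\{w\in\mathbb C^d:|w_1|=\dots=|w_d|=2R\}$. For a law $\nu$ on $\mathcal B$, the formula for $M_\nu$ defines an entire function on $\mathbb C^d$. Set

$$\rho(\nu,\nu')=\int_\Gamma|M_\nu-M_{\nu'}|\,d\lambda .$$

**Lemma C.1.** *For all probability laws $\nu,\nu'$ on $\mathcal B$ and all $\theta,\theta'\in\mathcal B$,*

$$\|G(\nu,\theta)-G(\nu',\theta')\|\le C_{R,d}\big(\|\theta-\theta'\|+\rho(\nu,\nu')\big).$$

*Proof.* Cauchy's formula in each coordinate gives

$$M_\nu(\theta)=\int_\Gamma M_\nu(w)\prod_{k=1}^d\frac{w_k}{w_k-\theta_k}\;\lambda(dw).$$

Since $|w_k-\theta_k|\ge R$, the product and its first two $\theta$-derivatives are bounded on $\Gamma\times\mathcal B$. Also, $|M_\nu|\le e^{2R^2\sqrt d}$ on $\Gamma$. Thus $M_\nu(\theta)$ and $\nabla M_\nu(\theta)$ are bounded and Lipschitz in $(\nu,\theta)$ for the distance $\|\theta-\theta'\|+\rho(\nu,\nu')$, with constants depending only on $R$ and $d$. The same holds for their quotient $G$, because $M_\nu(\theta)\ge e^{-R^2}$. ∎

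### C.2 Proof of Theorem 4.1

Here $C$ may depend on the same quantities as $C_L$. Up to affine maps, layer normalization is $y\mapsto y/\sqrt{\|y\|^2/d+\varepsilon}$ with $\varepsilon>0$, which is bounded and Lipschitz. Choose $R$ so that $\mathcal B$ contains the ranges of $\mathrm{LN}^\ell$ and $A^\ell\mathrm{LN}^\ell$ for every $\ell$.

Put $\tau_*=\sum_\ell\tau_\ell$. Call a nonnegative random sequence *small* if it tends to zero almost surely and its $T$th term has $L^2$ norm at most $C\sqrt{\tau_*/T}$ for all $T$. Smallness is preserved by sums, constant multiples and domination. It is also preserved by Cesàro averaging, since $\sum_{j\le T}j^{-1/2}\le2\sqrt T$.

We show by induction on $\ell$ that $\delta_T^\ell=\|x_T^\ell-\hat x_T^\ell\|$ is small, starting from $\delta_T^0=0$. Let $\hat\nu_T^\ell$ be the empirical law of $\hat a_1^\ell,\dots,\hat a_T^\ell$. The maps $a\mapsto e^{w^\top a}$, $w\in\Gamma$, are uniformly Lipschitz on $\mathcal B$, so $\rho(\nu_T^\ell,\hat\nu_T^\ell)\le CT^{-1}\sum_{j\le T}\delta_j^\ell$. Lemma C.1, the triangle inequality for $\rho$, and the Lipschitz bound on $\Phi^\ell$ then give

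$$\delta_T^{\ell+1}\le C\Big(\delta_T^\ell+\frac1T\sum_{j\le T}\delta_j^\ell+\rho(\hat\nu_T^\ell,\pi^\ell)\Big).$$

The first two terms are small by the induction hypothesis. The third is

$$\rho(\hat\nu_T^\ell,\pi^\ell)=\int_\Gamma\Big|\frac1T\sum_{j\le T}e^{w^\top\hat a_j^\ell}-\mathbb Ee^{w^\top\hat a_1^\ell}\Big|\,\lambda(dw).$$

Its integrand is uniformly bounded. For each $w$, Birkhoff's theorem and (4), applied to real and imaginary parts, show that the integrand is small, with a constant independent of $w$. Minkowski's inequality passes the $L^2$ bound to the integral. By Fubini's theorem, almost surely the integrand tends to zero for $\lambda$-almost every $w$, so the integral tends to zero by bounded convergence.

Hence $\delta_T^{\ell+1}$ is small. Smallness of $\delta_T^L$ is the assertion of the theorem. ∎
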